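\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{Intersection and union of subspaces with optimal leading-order error, and applications to composite hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
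Suppose that each of $l$ quantum states is separated from each of $m$ other states by a projector with errors $\eps$ and $\beta$. We ask for the errors $x,y$ with which one measurement is guaranteed to separate the two families. For $x,y<1/2$, in the limit $\eps/x\to0$ and $\beta/y\to0$, we show that the threshold is
$2\sqrt{xy}=(1+o(1))\big(\sqrt{(m-1)\eps}+\sqrt{(l-1)\beta}\big)$,
uniformly in $l$ and $m$. The measurement is explicit and does not depend on the states. In particular, its errors can be made to vanish whenever the classical union bounds $m\eps$ and $l\beta$ vanish, while the earlier general bounds known to us involve the product $lm$. We also reduce the additive term in the two-projector intersection lemma of Warsi and Dasgupta. For large likelihood thresholds it drops from $4\sqrt2\,\eps^{1/4}$ to $2\eps^{1/2}$, which is optimal to leading order among projectors on the same space. Finally, we give a bound for any number of families.
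\end{abstract}

\section{Introduction}\label{sec:intro}
Classical tests are combined by taking unions and intersections. Let $P_1,\dots,P_l$ and $Q_1,\dots,Q_m$ be distributions, and let $\cA_{ij}$ be sets with $P_i(\cA_{ij})\geq1-\eps$ and $Q_j(\cA_{ij})\leq\beta$. Then $\cA^\star:=\cap_j\cup_i\cA_{ij}$ satisfies
\begin{equation}\label{classical}
P_i(\cA^\star)\geq1-m\eps,\qquad Q_j(\cA^\star)\leq l\beta\qquad\text{for all }i,j.
\end{equation}
For subspaces this recipe breaks down, since two nearly equal lines span a plane and meet only in zero. We study what replaces \eqref{classical}.

\begin{definition}
Let $l,m\geq1$ with $lm\geq2$, and let $\eps,\beta\in[0,1)$. An \emph{$(l,m,\eps,\beta)$-system} consists of states $\rho_1,\dots,\rho_l,\sigma_1,\dots,\sigma_m$ and projectors $\Pi_{ij}$ on a finite-dimensional Hilbert space $\cH$, such that
\[
\tr[\Pi_{ij}\rho_i]\geq1-\eps,\qquad\tr[\Pi_{ij}\sigma_j]\leq\beta\qquad\text{for all }i,j.
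\]
A \emph{test} is an operator $0\preceq T\preceq\I$. It \emph{has errors $(x,y)$} if $\tr[T\rho_i]\geq1-x$ and $\tr[T\sigma_j]\leq y$ for all $i,j$.
\end{definition}

The case $l=1$ asks for an intersection and the case $m=1$ for a union. The main result of Warsi and Dasgupta \cite[Lemma 1]{WD} concerns $l=1$, $m=2$. They take $\eps\in(0,1)$ and $k_1,k_2>0$, and assume that
\begin{equation}\label{WDhyp}
\mathrm{supp}(\rho)\subseteq\mathrm{supp}(\sigma_j),\qquad\Pi_j=\{\sigma_j\preceq2^{-k_j}\rho\},\qquad\tr[\Pi_j\rho]\geq1-\eps\qquad(j=1,2).
\end{equation}
They obtain a projector $\Pi^\star$ with
\begin{equation}\label{WDres}
\tr[\Pi^\star\rho]\geq1-2\eps^{1/2},\qquad\tr[\Pi^\star\sigma_1]\leq2^{-k_1},\qquad\tr[\Pi^\star\sigma_2]\leq2^{-k_2}+4\sqrt2\,\eps^{1/4},
\end{equation}
and they treat larger $l$ and $m$ by merging projectors two at a time.

We merge all $lm$ projectors in one step. The outcome is governed by the quantity
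\begin{equation}\label{Gamma}
\Gamma:=\sqrt{(m-1)\eps}+\sqrt{(l-1)\beta}.
\end{equation}

\begin{theorem}[Achievability]\label{thm:ach}
Let $\eps<x\leq1$ and $\beta<y\leq1$, and put $g:=(\sqrt x-\sqrt\eps)(\sqrt y-\sqrt\beta)$.
\begin{enumerate}
\item[(i)] If $2g>\Gamma$, every $(l,m,\eps,\beta)$-system has a test with errors $(x,y)$.
\item[(ii)] If $g>\Gamma$, the test can be taken to be a projector on $\cH$.
\end{enumerate}
In both cases the test depends only on the projectors $\Pi_{ij}$ and the numbers $\eps,\beta,x,y$.
\end{theorem}

By Naimark dilation, the test in (i) is a projective measurement on $\cH$ and one ancillary qubit. The next theorem shows that the constants in (i) are the right ones for every pair $(l,m)$.

\begin{theorem}[Converse]\label{thm:conv}
Let $\eta:=\max\{\eps,\beta\}$ and $x,y\in[0,1/2)$. If
\[
2\sqrt{xy}<\big(1-\sqrt{2\eta}\big)\,\Gamma,
\]
there is an $(l,m,\eps,\beta)$-system in which no test has errors $(x,y)$.
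\end{theorem}

Thus, for $x,y<1/2$ with $\eps/x\to0$ and $\beta/y\to0$, the threshold is $2\sqrt{xy}=(1+o(1))\Gamma$, however $l$ and $m$ vary. This differs from \eqref{classical} in that only the product of the two errors can be controlled. It agrees with \eqref{classical} in that both errors can be made to vanish as soon as $m\eps$ and $l\beta$ vanish.

The bound \eqref{WDres} has a special form: it asks for a projector on $\cH$ and allows no loss on $\sigma_1$. We also find the optimal additive term in that form, to leading order.

\begin{theorem}[Two projectors]\label{thm:two}
\begin{enumerate}
\item[(i)] Assume \eqref{WDhyp} and let $x\geq2\eps$. There is a projector $\Pi^\star$ on $\cH$ such that
\begin{align}
&\tr[\Pi^\star\rho]\geq1-x,\qquad\tr[\Pi^\star\sigma_1]\leq2^{-k_1},\label{t1}\\
&\tr[\Pi^\star\sigma_2]\leq\Big(2^{-k_2/2}+2\sqrt{\eps/x}\Big)^2.\label{t2}
\end{align}
\item[(ii)] Let $0<2\eps\leq x<1/2$ and $y<\frac{4\eps}{x}\big(1-\frac\eps x\big)$. For all large enough $k_1=k_2$, there are states on $\bC^3$ satisfying \eqref{WDhyp} for which every projector on $\bC^3$ obeying \eqref{t1} has $\tr[\Pi^\star\sigma_2]>y$.
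\end{enumerate}
\end{theorem}

At $x=2\eps^{1/2}$, part (i) improves \eqref{WDres} for all values of the parameters. As $k_2\to\infty$ its additive term tends to $2\eps^{1/2}$. For $\eps<1/16$, part (ii) shows that this cannot be lowered below $2\eps^{1/2}-\eps$.

\subsection{Comparison with previous works}
\emph{Unions and intersections.} Anshu, Jain and Warsi \cite{AJW} and Warsi and Dasgupta \cite{WD} apply Jordan's lemma along a binary tree and pay a loss at each level. For two families, the errors in \cite[Lemma 11]{WD} read, in our notation,
\[
x=(9/\delta)^{\log m}\big(\eps+2\sqrt\delta\log l\big),\qquad y=(9/\delta)^{\log l}\beta+2\sqrt\delta\log m,\qquad\delta\in(0,1).
\]
This $x$ exceeds $1$ when $l,m\geq2$. Stronger tools are the quantum OR lemma of Harrow, Lin and Montanaro \cite{HLM} and Sen's tilted span \cite[Section 3]{Sen}; see \cite{Wilde} for a recent account of tilting. On an enlarged space, the tilted span gives a union with errors $(\eps+\delta,\,l\beta/\delta)$, and complementation gives an intersection. So for $l=1$ or $m=1$ the order of magnitude in Theorem \ref{thm:ach} was known, and we add the sharp constant and its converse.

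For $l,m\geq2$, using Sen's bound twice gives $x=m(\eps+\delta)/\delta'$ and $y=l\beta/\delta+\delta'$. These are small only if $lm\beta$ is small; in the opposite order one needs $lm\eps$ to be small. Proposition \ref{prop:two-stage} shows that this loss is inherent in two-stage arguments.

\emph{Pairwise reductions.} Bounds by sums of pairwise fidelities, as in Barnum and Knill \cite{BK} and Audenaert and Mosonyi \cite{AM}, lead to $\sqrt{lm}\,(\sqrt\eps+\sqrt\beta)$ in place of $\Gamma$. For $l=m$ and $\eps=\beta$, both this method and the tilted span need $\eps=O(m^{-2})$. Theorems \ref{thm:ach} and \ref{thm:conv} place the point where random guessing can no longer be beaten at $\eps\sim1/(4m)$. Cheng and Liu \cite{CL} and Lee and Lami \cite{LL} bound the error of identifying the individual state by a constant times the sum of all pairwise errors. That sum includes pairs within one family, on which we assume nothing. We know of no earlier general bound with the classical dependence on both $l$ and $m$.

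\emph{Converses.} That \eqref{classical} has no literal quantum version follows from Mosonyi, Szil\'agyi and Weiner \cite{MSW}, who showed that composite error exponents can be strictly worse than pairwise ones. Theorem \ref{thm:conv} measures the failure in one shot.

\emph{Borrowed ideas.} Taking a span in an enlarged space is Sen's idea \cite{Sen}. Lemma \ref{lem:fact} is in the spirit of the dual adversary factorizations of query complexity \cite{LMRSS}. Our counterexamples extend the familiar example of two nearly equal lines (see \cite[Section 3.3]{Wilde}) by means of regular simplices, which are also the extremal examples in \cite{LL}. The projector in Theorem \ref{thm:two}(i) is that of \cite{WD}, with a different threshold and analysis. The proof of Theorem \ref{thm:many} uses the Gram matrix description of the pretty good measurement \cite{BK}, and splits its blocks as in \cite[Proposition 3]{LL}.

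Section \ref{sec:facts} collects notation and facts. Sections \ref{sec:ach}, \ref{sec:conv} and \ref{sec:two} prove the three theorems above. Section \ref{sec:ht} applies them to composite hypothesis testing and treats more than two families.

\section{Notations and Facts}\label{sec:facts}
All Hilbert spaces are finite-dimensional, and logarithms are to base $2$. We write $[n]:=\{1,\dots,n\}$ and $T^c:=\I-T$. For Hermitian $A,B$, the projector onto the non-negative eigenspaces of $B-A$ is $\{A\preceq B\}$; nothing below depends on whether the kernel is included. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For maps $A,B$ with the same domain, $(A;B)$ is the map $\psi\mapsto A\psi\oplus B\psi$, and similarly for three maps.

\begin{fact}[Regular simplex]\label{simplex}
For $l\geq2$ and $i\in[l]$, let $\ket{a_i}:=(l-1)^{-1/2}\sum_{\mu=1}^{l-1}\zeta^{i\mu}\ket\mu\in\bC^{l-1}$, where $\zeta$ is a primitive $l$-th root of unity. Summing geometric series gives
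\[
\langle a_i|a_{i'}\rangle=\frac{l\delta_{ii'}-1}{l-1},\qquad\sum_i\ket{a_i}=0,\qquad\frac1l\sum_i\ketbra{a_i}=\frac{\I}{l-1}.
\]
For $m\geq2$, the vectors $\ket{b_j}\in\bC^{m-1}$ are defined in the same way, with $j$ read modulo $m$.
\end{fact}

\begin{fact}[Powers--St{\o}rmer inequality \cite{PS}]\label{PS}
For $A,B\succeq0$, we have $\|A-B\|_2^2\leq\|A^2-B^2\|_1$.
\end{fact}

\begin{fact}[Minimax theorem \cite{Sion}]\label{minimax}
Let $f$ be a real function on the product of two compact convex sets in finite dimension, affine in each argument. Then $\min_u\max_vf(u,v)=\max_v\min_uf(u,v)$.
\end{fact}

\begin{fact}[Quantum Chernoff bound \cite{Aud}]\label{chernoff}
For states $\rho,\sigma$, let $\xi(\rho,\sigma):=-\log\inf_{0<t<1}\tr[\rho^t\sigma^{1-t}]$. Then $\Pi:=\{\sigma^{\otimes n}\preceq\rho^{\otimes n}\}$ satisfies $\tr[\Pi^c\rho^{\otimes n}]+\tr[\Pi\sigma^{\otimes n}]\leq2^{-n\xi(\rho,\sigma)}$.
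\end{fact}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}
\subsection{Construction of the test}
Define the row and column averages
\[
R_i:=\frac1m\sum_{j}\Pi_{ij}^c,\qquad C_j:=\frac1l\sum_i\Pi_{ij}.
\]
They lie between $0$ and $\I$, and
\begin{equation}\label{avg}
\tr[R_i\rho_i]\leq\eps,\qquad\tr[C_j\sigma_j]\leq\beta.
\end{equation}
We will map $\cH$ into a larger space once for each row and once for each column, so that every row image is exactly orthogonal to every column image. Taking the span of the row images is then harmless, even if they are nearly parallel. The first lemma provides the extra coordinates.

\begin{lemma}\label{lem:fact}
Let $u,v>0$ with $uv\leq1$. There are a Hilbert space $\cK$ and maps $U_i,V_j:\cH\to\cK$ such that, for all $i,j$,
\begin{align}
&U_i^\dagger V_j=R_i^c\,C_j^c,\label{f1}\\
&U_i^\dagger U_i\preceq u\I+\frac{m-1}{v}R_i,\qquad V_j^\dagger V_j\preceq v\I+\frac{l-1}{u}C_j.\label{f2}
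\end{align}
\end{lemma}
\begin{proof}
For $m\geq2$ and $l\geq2$ respectively, put
\[
X_i:=\frac{m-1}{m}\sum_j\ket{b_j}\otimes\Pi_{ij}^c,\qquad Y_j:=\frac{l-1}{l}\sum_i\ket{a_i}\otimes\Pi_{ij}.
\]
Fact \ref{simplex} gives
\begin{equation}\label{XY1}
X_i^\dagger(\ket{b_j}\otimes\I)=\Pi_{ij}^c-R_i,\qquad(\bra{a_i}\otimes\I)Y_j=\Pi_{ij}-C_j.
\end{equation}
Hence $X_i^\dagger X_i=\frac{m-1}m\sum_j(\Pi_{ij}^c-R_i)\Pi_{ij}^c$, and similarly for $Y_j$. That is,
\begin{equation}\label{XY2}
X_i^\dagger X_i=(m-1)(R_i-R_i^2),\qquad Y_j^\dagger Y_j=(l-1)(C_j-C_j^2).
\end{equation}

Suppose that $l,m\geq2$. With $\cK:=(\bC^{l-1}\otimes\cH)\oplus(\bC^{m-1}\otimes\cH)\oplus\cH$, define
\[
U_i:=\Big(\sqrt u\,\ket{a_i}\otimes\I;\ \frac{X_i}{\sqrt v};\ \frac{R_i}{\sqrt v}\Big),\qquad
V_j:=\Big(\frac{Y_j}{\sqrt u};\ \sqrt v\,\ket{b_j}\otimes\I;\ \sqrt v\,C_j\Big).
\]
By \eqref{XY1},
\[
U_i^\dagger V_j=(\Pi_{ij}-C_j)+(\Pi_{ij}^c-R_i)+R_iC_j=(\I-R_i)(\I-C_j),
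\]
which is \eqref{f1}. By \eqref{XY2},
\[
U_i^\dagger U_i=u\I+\frac{m-1}vR_i-\frac{m-2}{v}R_i^2,\qquad
V_j^\dagger V_j=v\I+\frac{l-1}uC_j-\frac{l-1-uv}{u}C_j^2.
\]
Since $m\geq2$ and $uv\leq1\leq l-1$, this proves \eqref{f2}.

If $l=1$, then $C_j=\Pi_{1j}$. Take $U_1:=X_1/\sqrt v$ and $V_j:=\sqrt v\,\ket{b_j}\otimes\Pi_{1j}^c$, so that $U_1^\dagger V_j=(\Pi_{1j}^c-R_1)\Pi_{1j}^c=R_1^cC_j^c$. If $m=1$, then $R_i^c=\Pi_{i1}$. Take $U_i:=\sqrt u\,\ket{a_i}\otimes\Pi_{i1}$ and $V_1:=Y_1/\sqrt u$, so that $U_i^\dagger V_1=\Pi_{i1}(\Pi_{i1}-C_1)=R_i^cC_1^c$. In both cases \eqref{f2} follows from \eqref{XY2}.
\end{proof}

By \eqref{f1}, the maps $(R_i^c;U_i)$ and $(C_j^c;-V_j)$ from $\cH$ to $\cH\oplus\cK$ have orthogonal ranges for all $i,j$. Let
\[
P=\begin{pmatrix}M&N\\N^\dagger&M'\end{pmatrix}
\]
be the projector on $\cH\oplus\cK$ onto the span of the ranges of $(R_i^c;U_i)$, $i\in[l]$. Then $0\preceq M\preceq\I$. Define two functions on $[0,1]$ by
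\[
h_{1/2}(t):=\min\Big\{1,\frac{t}{2(1-t)}\Big\},\qquad h_1(t):=\begin{cases}1,&t\geq1/2,\\0,&t<1/2,\end{cases}
\]
with $h_{1/2}(1):=1$. Our tests are
\[
T_\kappa:=h_\kappa(M),\qquad\kappa\in\{1/2,1\}.
\]
Note that $T_1$ is a projector.

\subsection{Proof for the properties of $T_\kappa$}
\begin{lemma}\label{lem:round}
For $\kappa\in\{1/2,1\}$ and all $i,j$,
\[
R_i^c\,T_\kappa^c\,R_i^c\preceq\kappa\,U_i^\dagger U_i,\qquad C_j^c\,T_\kappa\,C_j^c\preceq\kappa\,V_j^\dagger V_j.
\]
\end{lemma}
\begin{proof}
We have $P^2=P$, $P(R_i^c;U_i)=(R_i^c;U_i)$ and $P(C_j^c;-V_j)=0$. The first blocks of these identities are
\begin{equation}\label{blocks}
NN^\dagger=M(\I-M),\qquad(\I-M)R_i^c=NU_i,\qquad MC_j^c=NV_j.
\end{equation}
For any function $f\geq0$ on $[0,1]$, the first of them gives
\begin{equation}\label{normf}
\|N^\dagger f(M)N\|=\|f(M)^{1/2}NN^\dagger f(M)^{1/2}\|\leq\sup_{0<t<1}t(1-t)f(t).
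\end{equation}
Write $h=h_\kappa$ and $z=t/(1-t)$. For $0<t<1$,
\begin{equation}\label{scalar}
z\,(1-h(t))\leq\kappa,\qquad h(t)/z\leq\kappa.
\end{equation}
For $\kappa=1$ this is immediate. For $\kappa=1/2$ it follows from $h(t)=\min\{1,z/2\}$ and $z(1-z/2)\leq1/2$.

Take $f(t):=(1-h(t))/(1-t)^2$ for $t<1$ and $f(1):=0$. Since $h(1)=1$, we have $T_\kappa^c=(\I-M)f(M)(\I-M)$. By \eqref{blocks}--\eqref{scalar},
\[
R_i^cT_\kappa^cR_i^c=U_i^\dagger N^\dagger f(M)NU_i\preceq\kappa\,U_i^\dagger U_i.
\]
Next take $f(t):=h(t)/t^2$ for $t>0$ and $f(0):=0$. Since $h(0)=0$, we have $T_\kappa=Mf(M)M$. In the same way, $C_j^cT_\kappa C_j^c=V_j^\dagger N^\dagger f(M)NV_j\preceq\kappa V_j^\dagger V_j$.
\end{proof}

We now prove the theorem. Let $\kappa=1/2$ in case (i) and $\kappa=1$ in case (ii), so that $g>\kappa\Gamma$. Choose $\alpha>\sqrt{(m-1)\eps}$ and $\gamma>\sqrt{(l-1)\beta}$ with $\kappa(\alpha+\gamma)=g$, and set
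\[
\lambda:=\frac{\sqrt x-\sqrt\eps}{\sqrt y-\sqrt\beta},\qquad u:=\lambda\gamma,\qquad v:=\frac\alpha\lambda.
\]
Then $uv=\alpha\gamma\leq(g/(2\kappa))^2\leq1$, so Lemma \ref{lem:fact} applies. With $T:=T_\kappa$,
\begin{align*}
\sqrt{\tr[T^c\rho_i]}&=\big\|\sqrt{T^c}\,(R_i^c+R_i)\sqrt{\rho_i}\big\|_2\\
&\overset{a}{\leq}\sqrt{\tr[R_i^cT^cR_i^c\rho_i]}+\sqrt{\tr[R_i\rho_i]}\\
&\overset{b}{\leq}\sqrt{\kappa\big(u+(m-1)\eps/v\big)}+\sqrt\eps\\
&\overset{c}{\leq}\sqrt{\lambda g}+\sqrt\eps=\sqrt x.
\end{align*}
Here $a$ uses the triangle inequality and $R_iT^cR_i\preceq R_i^2\preceq R_i$. Step $b$ uses Lemma \ref{lem:round}, \eqref{f2} and \eqref{avg}. Step $c$ uses $u+(m-1)\eps/v\leq\lambda(\gamma+\alpha)$. The same three steps give
\[
\sqrt{\tr[T\sigma_j]}\leq\sqrt{\kappa\big(v+(l-1)\beta/u\big)}+\sqrt\beta\leq\sqrt{g/\lambda}+\sqrt\beta=\sqrt y.
\]
Theorem \ref{thm:ach} follows.\hfill$\square$

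\begin{remark}
The states entered only through \eqref{avg}. It therefore suffices that $\eps$ bounds the average error along each row and $\beta$ the average error along each column.
\end{remark}

\section{Proof of Theorem \ref{thm:conv}}\label{sec:conv}
We prove a statement about the averaged states $\bar\rho:=\frac1l\sum_i\rho_i$ and $\bar\sigma:=\frac1m\sum_j\sigma_j$.

\begin{lemma}\label{lem:example}
Let $p,q\in(0,1)$ with $\sqrt{pq}\leq(1-\sqrt{2\eta})\Gamma$. There is an $(l,m,\eps,\beta)$-system in which every test satisfies
\begin{equation}\label{line}
\frac{\tr[T^c\bar\rho]}{p}+\frac{\tr[T\bar\sigma]}{q}\geq1.
\end{equation}
\end{lemma}

Under the hypothesis of Theorem \ref{thm:conv}, such $p,q$ can be chosen with $p>2x$ and $q>2y$. A test with errors $(x,y)$ would then violate \eqref{line}. So it remains to prove the lemma.

It suffices to build a system and a state $\tau$ with
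\begin{equation}\label{common}
\bar\rho\succeq p\tau,\qquad\bar\sigma\succeq q\tau,
\end{equation}
because the left side of \eqref{line} is then at least $\tr[T^c\tau]+\tr[T\tau]=1$. The lemma is unchanged if we swap the two families and complement all projectors and tests. We may therefore assume $l\leq m$, and so $m\geq2$.

\subsection{The case $l=1$}\label{sub:l1}
Let $\cH:=\bC\ket e\oplus\bC\ket f\oplus\bC^{m-1}$, and let $\tau$ be maximally mixed on the last summand. Put
\[
\rho_1:=(1-p)\ketbra e+p\tau,\qquad\ket{\psi_j}:=\sqrt{1-q}\,\ket f+\sqrt q\,\ket{b_j},\qquad\sigma_j:=\ketbra{\psi_j},
\]
and $\Pi_{1j}:=\I-\sigma_j$. Then $\tr[\Pi_{1j}\sigma_j]=0$ and $\tr[\Pi_{1j}^c\rho_1]=pq/(m-1)\leq\eps$. By Fact \ref{simplex}, $\bar\sigma=(1-q)\ketbra f+q\tau$. Thus \eqref{common} holds.

\subsection{Construction of the states for $2\leq l\leq m$}
Let $\cL:=\bC^{l-1}\otimes\bC^{m-1}$, and let $\tau$ be maximally mixed on $\cL$. Define isometries $A_i:\bC^{m-1}\to\cL$ and $B_j:\bC^{l-1}\to\cL$ by
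\[
A_i:=\ket{a_i}\otimes\I,\qquad B_j:=\sum_{\mu=1}^{l-1}\big(\ket\mu\otimes\ket{b_{j+\mu}}\big)\bra\mu.
\]
Fact \ref{simplex} gives
\begin{equation}\label{frames}
\sum_iA_i=0,\qquad\sum_jB_j=0,\qquad\frac1l\sum_i\frac{A_iA_i^\dagger}{m-1}=\frac1m\sum_j\frac{B_jB_j^\dagger}{l-1}=\tau.
\end{equation}
The indices $j+1,\dots,j+l-1$ are distinct modulo $m$. Hence
\[
(A_i^\dagger B_j)(A_i^\dagger B_j)^\dagger=\frac1{l-1}\sum_{\mu=1}^{l-1}\ketbra{b_{j+\mu}}\preceq\frac{m}{(l-1)(m-1)}\,\I.
\]
So the singular values $t_1,\dots,t_{l-1}$ of $A_i^\dagger B_j$ satisfy
\begin{equation}\label{sing}
\sum_\mu t_\mu^2=1,\qquad t_\mu^2\leq\min\Big\{1,\frac2{l-1}\Big\}.
\end{equation}

Let $\cH:=\bC^{m-1}\oplus\bC^{l-1}\oplus\cL$. Define isometries into $\cH$, and states, by
\begin{align*}
\Phi_i&:=\big(\sqrt{1-p}\,\I;\ 0;\ \sqrt p\,A_i\big),&\rho_i&:=\Phi_i\Phi_i^\dagger/(m-1),\\
\Psi_j&:=\big(0;\ \sqrt{1-q}\,\I;\ \sqrt q\,B_j\big),&\sigma_j&:=\Psi_j\Psi_j^\dagger/(l-1).
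\end{align*}
By \eqref{frames}, $\bar\rho$ and $\bar\sigma$ are block diagonal, and their blocks on $\cL$ are $p\tau$ and $q\tau$. Thus \eqref{common} holds.

\subsection{Construction of the projectors $\Pi_{ij}$}
Fix $i,j$. We first find $\alpha,\gamma\in[0,1]$ with $\alpha^2\leq(m-1)\eps$ and $\gamma^2\leq(l-1)\beta$, such that
\begin{equation}\label{angle}
\sqrt{pq}\leq\alpha\sqrt{1-\gamma^2t_\mu^2}+\gamma\sqrt{1-\alpha^2t_\mu^2}\qquad\text{for all }\mu.
\end{equation}
If $(m-1)\eps\geq1$, the pair $(\alpha,\gamma)=(1,0)$ works. If $(l-1)\beta\geq1$, the pair $(0,1)$ works. Otherwise take $\alpha^2=(m-1)\eps$ and $\gamma^2=(l-1)\beta$. The right side of \eqref{angle} is then at least
\[
\alpha(1-\gamma^2t_\mu^2)+\gamma(1-\alpha^2t_\mu^2)=\Gamma\,(1-\alpha\gamma t_\mu^2).
\]
By \eqref{sing}, $\alpha\gamma t_\mu^2\leq\gamma t_\mu\leq\sqrt{2\beta}$, so \eqref{angle} follows from the hypothesis of the lemma.

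We have $\Phi_i^\dagger\Psi_j=\sqrt{pq}\,A_i^\dagger B_j$. Its singular value decomposition gives orthonormal bases $\{\ket{\phi_\nu}\}_{\nu=1}^{m-1}$ of $\mathrm{supp}(\rho_i)$ and $\{\ket{\psi_\mu}\}_{\mu=1}^{l-1}$ of $\mathrm{supp}(\sigma_j)$ with
\[
\langle\phi_\nu|\psi_\mu\rangle=\delta_{\nu\mu}\sin\theta_\mu,\qquad\sin\theta_\mu=\sqrt{pq}\,t_\mu,\qquad0\leq\theta_\mu<\pi/2.
\]
The planes $\mathrm{span}\{\ket{\phi_\mu},\ket{\psi_\mu}\}$ are orthogonal to each other and to the vectors $\ket{\phi_\nu}$ with $\nu\geq l$.

Multiplying \eqref{angle} by $t_\mu$ and using the addition formula for the sine, we obtain $\theta_\mu\leq\arcsin(\alpha t_\mu)+\arcsin(\gamma t_\mu)$. So we can write $\theta_\mu=\theta'_\mu+\theta''_\mu$ with $\theta_\mu',\theta_\mu''\geq0$, $\sin\theta'_\mu\leq\alpha t_\mu$ and $\sin\theta''_\mu\leq\gamma t_\mu$. The $\mu$-th plane has an orthonormal basis $\ket{w_\mu},\ket{w_\mu^\perp}$ in which
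\[
\ket{\phi_\mu}=\cos\theta'_\mu\ket{w_\mu}+\sin\theta'_\mu\ket{w_\mu^\perp},\qquad\ket{\psi_\mu}=\sin\theta''_\mu\ket{w_\mu}+\cos\theta''_\mu\ket{w_\mu^\perp},
\]
because the two right-hand sides are unit vectors with inner product $\sin\theta_\mu$. Define
\[
\Pi_{ij}:=\sum_{\mu=1}^{l-1}\ketbra{w_\mu}+\sum_{\nu=l}^{m-1}\ketbra{\phi_\nu}.
\]
By \eqref{sing},
\[
\tr[\Pi_{ij}^c\rho_i]=\frac{\sum_\mu\sin^2\theta'_\mu}{m-1}\leq\frac{\alpha^2}{m-1}\leq\eps,\qquad
\tr[\Pi_{ij}\sigma_j]=\frac{\sum_\mu\sin^2\theta''_\mu}{l-1}\leq\frac{\gamma^2}{l-1}\leq\beta.
\]
This proves Lemma \ref{lem:example}, and with it Theorem \ref{thm:conv}.\hfill$\square$

\begin{remark}
For $\beta>0$, the support condition imposed in \cite{WD} does not affect Theorem \ref{thm:conv}. Its hypothesis is a strict inequality. We can therefore run the construction with a slightly smaller $\beta$, and then mix a small multiple of the identity into each $\sigma_j$.
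\end{remark}

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}
\subsection{Proof of part (i)}
Let $\delta:=4\eps/x\leq2$, $D:=\Pi_1-\Pi_2$ and $H:=\Pi_1^c+\Pi_2^c$. Expanding the products shows that $D^2$ commutes with $\Pi_1$ and $\Pi_2$, and that $D^2+H^2=2H$. Hence $G:=\{D^2\preceq\delta\I\}$ commutes with both projectors, and $\Pi^\star:=G\Pi_1$ is a projector. We have
\[
\I-\Pi^\star=G^c+G\Pi_1^c\overset{a}{\preceq}\frac2\delta G^cH+GH\overset{b}{\preceq}\frac2\delta H,
\]
where $a$ uses $\delta G^c\preceq G^cD^2\preceq2G^cH$ and $b$ uses $\delta\leq2$. Since $\tr[H\rho]\leq2\eps$, we get $\tr[\Pi^\star\rho]\geq1-x$.

The definition of $\Pi_j$ gives $\tr[\Pi_j\sigma_j]\leq2^{-k_j}$. As $\Pi^\star\preceq\Pi_1$, this completes \eqref{t1}. Finally, $\Pi^\star=G\Pi_2+GD$ and $\|GD\|\leq\sqrt\delta$. Therefore
\[
\sqrt{\tr[\Pi^\star\sigma_2]}\leq\|G\Pi_2\sqrt{\sigma_2}\|_2+\|GD\sqrt{\sigma_2}\|_2\leq2^{-k_2/2}+\sqrt\delta,
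\]
which is \eqref{t2}.

\subsection{Proof of part (ii)}
Choose $p\in(x,1/2)$ and $q\in(0,\eps/p)$ with $4q(1-q)>y$. This is possible by taking $p$ close to $x$ and $q$ close to $\eps/p$. In an orthonormal basis $\ket0,\ket1,\ket2$, put
\begin{align*}
&\rho:=(1-p)\ketbra0+p\ketbra2,\qquad\ket{\psi_j}:=\sqrt{1-q}\,\ket1+(-1)^j\sqrt q\,\ket2,\\
&\sigma_j:=(1-4^{-k})\ketbra{\psi_j}+4^{-k}\I/3,
\end{align*}
where $k=k_1=k_2$. Each $\sigma_j$ has full support.

The quadratic form of $\rho-2^k\sigma_j$ is at least $p(1-q)-2^{-k}/3$ on unit vectors orthogonal to $\ket{\psi_j}$. Also $2^{-k}\rho-\sigma_j\to-\ketbra{\psi_j}$ as $k\to\infty$. So for large $k$ this operator has two positive eigenvalues and one negative eigenvalue, and $\Pi_j\to\I-\ketbra{\psi_j}$. Hence $\tr[\Pi_j^c\rho]\to pq<\eps$, and \eqref{WDhyp} holds for large $k$.

Suppose that for arbitrarily large $k$ some projector obeys \eqref{t1} and accepts $\sigma_2$ with probability at most $y$. A limit point of these projectors is a projector $\Pi$ with
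\[
\tr[\Pi\rho]\geq1-x,\qquad\Pi\ket{\psi_1}=0,\qquad\bra{\psi_2}\Pi\ket{\psi_2}\leq y.
\]
Since $1-x>1-p=\|\rho\|$, the rank of $\Pi$ is at least $2$. Thus $\Pi=\I-\ketbra{\psi_1}$. But then $\bra{\psi_2}\Pi\ket{\psi_2}=4q(1-q)>y$, a contradiction.\hfill$\square$

\begin{remark}
The factor $2$ between the two parts of Theorem \ref{thm:ach} cannot be improved in general. Let $(l,m,\beta)=(1,2,0)$, $0<2\eps\leq x<1/2$ and $\sqrt{xy}<\Gamma=\sqrt\eps$. Use $\rho$ and $\ket{\psi_j}$ as above, with $p\in(x,1/2)$ such that $q:=\eps/p>y$. Put $\sigma_j=\ketbra{\psi_j}=\Pi_{1j}^c$. A projector with $\tr[\Pi\rho]\geq1-x$ has rank at least $2$, so its range contains a unit vector of $\mathrm{span}\{\ket1,\ket2\}$. Since $\bar\sigma=(1-q)\ketbra1+q\ketbra2$ and $q<1/2$, we get $\tr[\Pi\bar\sigma]\geq q>y$.
\end{remark}

\section{Composite Hypothesis Testing}\label{sec:ht}
\subsection{The case of two families}
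Let $x^\star$ be the infimum of the numbers $x$ such that every $(l,m,\eps,\beta)$-system has a test with errors $(x,x)$.

\begin{corollary}
For $l,m\geq2$, we have $x^\star=\frac12\min\{1,\Gamma\}\,\big(1+O(\eta^{1/4})\big)$, with an absolute implied constant.
\end{corollary}
\begin{proof}
Theorems \ref{thm:ach} and \ref{thm:conv}, together with the test $\I/2$, give
\[
\tfrac12\min\big\{1,(1-\sqrt{2\eta})\Gamma\big\}\leq x^\star\leq\min\Big\{\tfrac12,\big(\sqrt{\Gamma/2}+\sqrt\eta\big)^2\Big\}.
\]
For $l,m\geq2$ we have $\Gamma\geq\sqrt\eta$, and so $\sqrt\eta\leq\eta^{1/4}\sqrt\Gamma$.
\end{proof}

For exponentially large families we obtain the exact region of exponents that pairwise tests guarantee. The states here are arbitrary, and those in the converse need not be tensor powers.

\begin{corollary}
Let $r_1,r_2,e_1,e_2,f_1,f_2>0$. Put $l=\lceil2^{nr_1}\rceil$, $m=\lceil2^{nr_2}\rceil$, $\eps=2^{-ne_1}$, $\beta=2^{-ne_2}$ and
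\[
e^\star:=\min\{e_1-r_2,\ e_2-r_1\}.
\]
If $f_1+f_2<e^\star$, then for large $n$ every $(l,m,\eps,\beta)$-system has a projector with errors $(2^{-nf_1},2^{-nf_2})$. If $f_1+f_2>e^\star$, then for large $n$ some such system has no test with these errors.
\end{corollary}
\begin{proof}
We have $\Gamma^2=\Theta(2^{-ne^\star})$. In the first case $f_1<e_1$ and $f_2<e_2$, so $g^2\sim2^{-n(f_1+f_2)}$ and Theorem \ref{thm:ach}(ii) applies. In the second case Theorem \ref{thm:conv} applies, since $\eta\to0$.
\end{proof}

\subsection{The case of many families}
Let a finite set $\cS$ be divided into $k\geq2$ families. Let $c(s)$ be the family of $s$, and write $s\not\sim t$ if $c(s)\neq c(t)$. For each such ordered pair we are given a projector $\Pi_{st}$ that favours $s$ over $t$, with $\Pi_{ts}=\Pi_{st}^c$. No tests are given within a family. The classical union bound for $s$ corresponds to the operator
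\[
H_s:=\sum_{t:\,t\not\sim s}\Pi_{st}^c.
\]

\begin{theorem}\label{thm:many}
Let $\chi:=1$ if $k=2$, and $\chi:=2$ otherwise.
\begin{enumerate}
\item[(i)] For operators $\omega_s\succeq0$ with $\sum_s\tr[\omega_s]=1$, there is a POVM $\{T_c\}_{c\in[k]}$ with
\[
\sum_s\tr\big[(\I-T_{c(s)})\,\omega_s\big]\leq\Big(\chi\sum_s\tr[H_s\omega_s]\Big)^{1/2}.
\]
\item[(ii)] For every $\delta>0$, there is a POVM with $\I-T_{c(s)}\preceq\delta\I+\frac{\chi}{4\delta}H_s$ for all $s\in\cS$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\Omega:=\sum_s\omega_s$. Take the pretty good measurement $T_c:=\sum_{s:\,c(s)=c}\Omega^{-1/2}\omega_s\Omega^{-1/2}$, with the inverse taken on the support, and add the projector onto $\ker\Omega$ to one outcome. Let $W$ be the block row $(\sqrt{\omega_s})_{s\in\cS}$, so that $WW^\dagger=\Omega$. Then $S:=W^\dagger\Omega^{-1/2}W\succeq0$ satisfies $(S^2)_{st}=\sqrt{\omega_s}\sqrt{\omega_t}$. The error of the measurement is
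\[
P_e=\sum_{s\not\sim t}\tr[\omega_s\Omega^{-1/2}\omega_t\Omega^{-1/2}]=\sum_{s\not\sim t}\|S_{st}\|_2^2,
\]
where the sums run over ordered pairs.

Give each family a sign: opposite signs if $k=2$, and independent uniform signs otherwise. Two different families then have opposite signs with probability $1/\chi$. Let $J$ be block diagonal, with $s$-th block equal to $\I$ times the sign of $c(s)$. Let $Z$ be block diagonal with blocks $\sqrt{\omega_s}$. Put $Y_{st}:=\Pi_{st}\sqrt{\omega_t}$ if $c(s)$ and $c(t)$ have opposite signs, and $Y_{st}:=0$ otherwise. Since $\Pi_{st}+\Pi_{ts}=\I$,
\begin{equation}\label{split}
S^2-JS^2J=2(ZY+Y^\dagger Z).
\end{equation}
Therefore
\[
\frac{4P_e}{\chi}=\mathbb E\|S-JSJ\|_2^2\overset{a}{\leq}\mathbb E\|S^2-JS^2J\|_1\overset{b}{\leq}4\,\mathbb E\|Y\|_2\overset{c}{\leq}4\Big(\frac1\chi\sum_t\tr[H_t\omega_t]\Big)^{1/2}.
\]
Here $a$ is Fact \ref{PS}. Step $b$ uses \eqref{split}, $\|ZY\|_1\leq\|Z\|_2\|Y\|_2$ and $\|Z\|_2=1$. Step $c$ uses Jensen's inequality and $\|\Pi_{st}\sqrt{\omega_t}\|_2^2=\tr[\Pi_{ts}^c\omega_t]$. This proves (i).

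(ii) The function $\sum_s\tr\big[\omega_s\big(\I-T_{c(s)}-\delta\I-\frac\chi{4\delta}H_s\big)\big]$ is affine in the POVM and in $(\omega_s)_s$. By (i) and the inequality $\sqrt z\leq\delta+z/(4\delta)$, its minimum over POVMs is at most $0$ for every $(\omega_s)_s$. By Fact \ref{minimax}, one POVM makes it at most $0$ for all $(\omega_s)_s$. Taking $(\omega_s)_s$ concentrated on a single $s$ gives the claim.
\end{proof}

For example, suppose that $\xi(\rho_s,\rho_t)\geq\xi$ whenever $s\not\sim t$. Fact \ref{chernoff} supplies projectors with $\tr[H_s\rho_s^{\otimes n}]\leq|\cS|2^{-n\xi}$. Part (ii) then identifies the family from $n$ copies with worst-case error at most $\sqrt{2|\cS|2^{-n\xi}}$.

\begin{remark}
The value $\chi=1$ for two families is optimal. In Lemma \ref{lem:example}, take $l=m$, $\eps=\beta=1/(16m)$ and $p=q=(1-\sqrt{2\eps})\Gamma$. Give each of the $2m$ states weight $1/(2m)$. Then $\sum_s\tr[H_s\omega_s]\leq1/16$, while by \eqref{line} every measurement has error at least $p/2$. This tends to $1/4$ as $m\to\infty$.
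\end{remark}

\subsection{Comparison with two-stage constructions}
The set $\cap_j\cup_i\cA_{ij}$ does more than \eqref{classical} asks. It accepts any distribution that passes some test in each column, even if the row changes from one column to the next. Consider an argument that forms the column unions and then intersects them, using only the general guarantees of the two operations. It proves this stronger property as well. We show that the stronger property forces the factor $lm$.

\begin{proposition}\label{prop:two-stage}
Let $l\geq2$ and $x,y\in[0,1/2)$, with $4xy<(1-2x)\,m(l-1)\beta$. There are projectors $\Pi_{ij}$, states $\sigma_j$, and a state $\rho_\iota$ for each map $\iota:[m]\to[l]$, such that
\[
\tr[\Pi_{\iota(j)j}\,\rho_\iota]=1,\qquad\tr[\Pi_{ij}\sigma_j]\leq\beta\qquad\text{for all }\iota,i,j,
\]
and no test satisfies $\tr[T\rho_\iota]\geq1-x$ and $\tr[T\sigma_j]\leq y$ for all $\iota,j$.
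\end{proposition}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

The test of Section \ref{sec:ach} avoids this obstruction because it promises acceptance only to states that pass a whole row on average.

\section{Conclusion}
Pairwise quantum tests between two families can be merged with the same dependence on the family sizes as in the classical union bound. The price of non-commutativity is the trade-off $4xy\approx\Gamma^2$, and this is sharp for $x,y<1/2$ when $\eps\ll x$ and $\beta\ll y$.

Three points remain open here. We have not found the exact trade-off when $x$ is comparable to $\eps$ or $y$ to $\beta$; in that range Sen's bound can be better than ours for $l=1$ or $m=1$. For projectors without an ancilla, we have shown optimality only for $(l,m)=(1,2)$. We also do not know the best constant in Theorem \ref{thm:many} for three or more families.

\section{Appendix}
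\subsection{Proof of Proposition \ref{prop:two-stage}}
Choose $p\in(2x,1)$ and $q\in(2y,1)$ with $pq\leq(1-p)\,m(l-1)\beta$. Let $\cH:=\bC\ket e\oplus\bC\ket f\oplus(\bC^{l-1}\otimes\bC^m)$, and let $\tau$ be maximally mixed on the last summand. Let $\rho_\iota$ be the pure state with vector
\[
\sqrt{1-p}\,\ket e+\sqrt{p/m}\,\sum_{j}\ket{a_{\iota(j)}}\otimes\ket j,
\]
and let $\sigma_j:=(1-q)\ketbra f+\frac q{l-1}\,\I\otimes\ketbra j$. Let $\Pi_{ij}$ project onto the span of the vector $\sqrt{1-p}\,\ket e+\sqrt{p/m}\,\ket{a_i}\otimes\ket j$ and the subspaces $\bC^{l-1}\otimes\ket{j'}$, $j'\neq j$.

The vector of $\rho_\iota$ lies in the range of $\Pi_{\iota(j)j}$ for every $j$. Moreover,
\[
\tr[\Pi_{ij}\sigma_j]=\frac{q}{l-1}\cdot\frac{p/m}{1-p+p/m}\leq\frac{pq}{(1-p)\,m(l-1)}\leq\beta.
\]
For a uniformly random map $\iota$, the values $\iota(j)$ are independent and uniform. By Fact \ref{simplex}, the average of $\rho_\iota$ is therefore $(1-p)\ketbra e+p\tau$. The average of $\sigma_j$ is $(1-q)\ketbra f+q\tau$. A test with the stated properties would give
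\[
1=\tr[T^c\tau]+\tr[T\tau]\leq\frac xp+\frac yq<1,
\]
a contradiction.\hfill$\square$

\end{document}
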